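# Shifts, Backward Errors, and the Distance to Breakdown in the Arnoldi Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arnoldi vectors $V_k$ generated by $A$ and $b$ do not change when $A$ is replaced by $A-zI$, but the matrix $[b,(A-zI)V_k]$ does. In [C. Paige and Z. Strakoš, *SIAM J. Sci. Comput.*, 23 (2002)] the conditioning of this matrix at $z=0$ was tied to the backward error of GMRES and to the loss of orthogonality in its modified Gram–Schmidt implementation. We ask how well conditioned a complex shift can make it. Let $\|A\|=\|b\|=1$, and let $\mu_k$ be the maximum over $z$ of its smallest singular value. Let $d_k$ be the norm of the smallest complex perturbation of $A$ and $b$ that confines the whole Krylov sequence to the range of $V_k$. In exact arithmetic we prove $\mu_k\le d_k\le 80k\sqrt{\mu_k}$ for every $A$. No exponent above $1/2$ is valid for all $k$, however the constant depends on $k$. The proof extends to all square matrix pencils, where it gives a converse to a lower bound of Byers, He, and Mehrmann for the distance to singularity.

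**Key words.** Arnoldi process, GMRES, shifted linear systems, backward error, invariant subspace, singular pencil

## 1. Introduction

Let $A$ be a complex $n$ by $n$ matrix and $b$ an $n$-vector, scaled so that $\|A\|=\|b\|=1$. The Arnoldi process builds an orthonormal basis $V_k=[v_1,\dots,v_k]$ of the Krylov subspace $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. In doing so it computes the QR factorization of $[b,AV_k]$. With modified Gram–Schmidt (MGS) orthogonalization and unit roundoff $\epsilon$, the computed vectors satisfy

$$\|I-V_{k+1}^*V_{k+1}\|_F\le\kappa([b,AV_k])\,O(\epsilon) \tag{1.1}$$

as long as that matrix has full numerical rank [1, 9]. Paige and Strakoš [15] showed that, under a condition on singular values, $\kappa([b,AV_k])$ is essentially the reciprocal of the normwise backward error of GMRES. This led to the proof that MGS GMRES is backward stable for numerically nonsingular $A$ [14]. They also noted that column scaling leaves the Arnoldi vectors unchanged, and they compared several scalings.

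A second transformation leaves the Arnoldi vectors unchanged: replacing $A$ by $A-zI$. If the basis is wanted for eigenvalues, matrix functions, or a family of shifted systems, the origin has no special role. It is then natural to ask

$$\text{how small is }\ \min_{z\in\mathbb C}\ \kappa([b,(A-zI)V_k])\ ? \tag{1.2}$$

A good shift is one for which $(A-zI)x=b$ has *not* yet been solved in $\mathcal K_k$. So (1.2) also asks when one Krylov subspace can solve every shifted system with a small backward error.

There is one evident way for this to happen. Suppose a perturbation of $A$ and $b$ makes $b$ lie in an invariant subspace contained in $\mathcal K_k$. Then the perturbed Arnoldi process breaks down by step $k$, and all shifted systems are solved at once. We call the norm $d_k$ of the smallest such perturbation the *distance to breakdown*. Our main result is that there is no other way:

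$$\frac1{d_k}\ \le\ \min_{z\in\mathbb C}\kappa([b,(A-zI)V_k])\ \le\ \frac{O(k^2)}{d_k^2}. \tag{1.3}$$

No assumption is made on the eigenvalues or eigenvectors of $A$, and the square on $d_k$ cannot be lowered.

In terms of backward errors, (1.3) exchanges two quantifiers. Suppose that for each $z$ some perturbation of norm $\varepsilon$ makes the shifted system solvable in $\mathcal K_k$. Then a single perturbation of norm $O(k\sqrt\varepsilon)$ does this for all shifts outside the perturbed spectrum.

For one fixed shift, the least backward error in $\mathcal K_k$ was studied by Kasenally and Simoncini [12]. Its decay has recently been bounded for positive semidefinite matrices [5] and for diagonalizable matrices whose eigenvalues avoid a sector [3]. In control theory it has long been known that the subdiagonal of the Hessenberg form need not reveal a nearby breakdown [13]. Eising [7] showed that the distance to an uncontrollable pair is $\min_z\sigma_{\min}([b,A-zI])$. There the perturbation must lower the rank at one value of $z$. Here it must do so at every $z$.

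Our problem is therefore closest to that of the nearest singular pencil, posed by Byers, He, and Mehrmann [2]. The left inequality in (1.3) is essentially one of their lower bounds. Later algorithms [6, 10] obtain upper bounds by local optimization. We know of no earlier converse to the lower bound with an exponent independent of the order of the pencil. For the Arnoldi pencil, a determinant argument gives only the exponent $1/k$; see (2.6).

As in [15], all results are proved in exact arithmetic, and (1.1) serves only as motivation. Shifts and perturbations may be complex even when the data are real. The good shift depends on the Hessenberg matrix, so we do not obtain a rule for choosing it before the computation.

Section 2 sets up the shifted Arnoldi process. Section 3 bounds $d_k$ by a sum of residues. Section 4 gives an example in which every shift fails although no subdiagonal element is small. Section 5 proves the main result, Theorem 5.3. Section 6 discusses the choice of shift and treats general pencils. Section 7 shows that the exponent is sharp, and section 8 concludes.

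We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa$ for the ratio of the extreme singular values. The superscript $T$ is the transpose without conjugation, and $*$ is the conjugate transpose. All projectors are orthogonal. From now on we need only $\|A\|\le1$ and $\|b\|=1$, and $A$ may be singular.

## 2. The shifted Arnoldi process

Let $1\le k<n$, and put $m=k+1$. We assume that the process has not broken down, so that

$$AV_k=V_{m}H,\qquad v_1=b,$$

where $H$ is $m$ by $k$ upper Hessenberg with subdiagonal elements $h_1,\dots,h_k>0$ and $\|H\|\le1$. Then

$$[b,(A-zI)V_k]=V_mR(z),\qquad R(z)=[e_1,\ H-zI_{m,k}]. \tag{2.1}$$

The matrix $R(z)$ is upper triangular with diagonal $h_0,h_1,\dots,h_k$, where $h_0=1$. By the cofactor formula, $M(z)=R(z)^{-1}$ has elements

$$M_{ij}(z)=\frac{\det(zI-H_{i:j-1})}{h_{i-1}h_i\cdots h_{j-1}},\qquad i\le j. \tag{2.2}$$

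Here $H_{i:j-1}$ is the principal submatrix with indices $i,\dots,j-1$, and an empty determinant equals 1. Thus $M_{ij}$ is a polynomial of degree $j-i$.

Define

$$\tau_k(z)=\sigma_{\min}(R(z))=\frac1{\|M(z)\|}=\inf_{x\in\mathcal K_k}\frac{\|b-(A-zI)x\|}{(1+\|x\|^2)^{1/2}},\qquad \mu_k=\max_{z\in\mathbb C}\tau_k(z). \tag{2.3}$$

The maximum exists because $\tau_k(z)\to0$ as $z\to\infty$. The number $\tau_k(z)$ is the scaled total least squares distance of [15] for the shifted system. When $\|A\|=1$, the normwise backward error of $x$ relative to $A$ and $b$ is

$$\beta(x,z)=\frac{\|b-(A-zI)x\|}{1+\|x\|}.$$

Every $x\in\mathcal K_k$ satisfies $\tau_k(z)\le\sqrt2\,\beta(x,z)$.

The distance to breakdown is

$$d_k=\min\{\|[\Delta b,\Delta A]\|_F:\ (A+\Delta A)^j(b+\Delta b)\in\mathcal K_k\ \text{ for all } j\ge0\}.$$

Let $\Pi$ be the projector onto a subspace of $\mathcal K_k$. The smallest perturbation for which this subspace is invariant and contains the right-hand side is $-(I-\Pi)[b,A\Pi]$. In Arnoldi coordinates this gives

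$$d_k=\min_P\|E(P)\|_F,\qquad E(P)=\bigl(I-\operatorname{diag}(P,0)\bigr)[e_1,HP], \tag{2.4}$$

where $P$ ranges over the projectors on $\mathbb C^k$.

If $\mathcal S$ is the range of $P$, then $R(z)-E(P)$ maps $\mathbb C\oplus\mathcal S$ into $\mathcal S\oplus\{0\}$. It is therefore singular for every $z$, and

$$\mu_k\le d_k. \tag{2.5}$$

In the other direction, the subspace $\mathcal K_j$ shows that $d_k\le h_j$. Also $h_1\cdots h_k=\det R(0)\le\tau_k(0)\|R(0)\|^k$. Hence

$$d_k\le\min_{1\le j\le k}h_j\le\sqrt2\,\mu_k^{1/k}. \tag{2.6}$$

## 3. Bounds for the distance to breakdown

To improve on (2.6) we need subspaces other than the $\mathcal K_j$. Ours will be spanned by eigenvectors of a modification of $H$. These eigenvectors may be very ill conditioned, so we need a way of selecting among them that does not depend on their conditioning.

**Lemma 3.1.** *Let $x_1,\dots,x_k$ and $c$ be complex vectors of equal length, and let $w=x_1+\dots+x_k$. There is a subset of the $x_i$ whose span has a projector $P$ satisfying*

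$$\|(I-P)w\|+\|c^TP\|\le2\Bigl(\sum_{i=1}^k|c^Tx_i|\Bigr)^{1/2}.$$

*Proof.* Take $t_i>0$, and let $Y$ have columns $t_i^{1/2}x_i$. For $J\subseteq\{1,\dots,k\}$ let $P_J$ project onto the span of the columns $Y_J$. Put $D_J=\det(Y_J^*Y_J)$, with $D_\emptyset=1$. Then $\det(I+YY^*)=\sum_JD_J$. Applying the same identity to $[Y,u]$, for any vector $u$, gives

$$\det(I+YY^*)\,\bigl(1+u^*(I+YY^*)^{-1}u\bigr)=\sum_JD_J\bigl(1+\|(I-P_J)u\|^2\bigr).$$

So if $J$ is drawn with probability proportional to $D_J$, then

$$\mathbb E(I-P_J)=(I+YY^*)^{-1}. \tag{3.1}$$

Now $Y^*(I+YY^*)^{-1}Y\preceq I$ and $I-(I+YY^*)^{-1}\preceq YY^*$. Since $w=Y(t_1^{-1/2},\dots,t_k^{-1/2})^T$, it follows that

$$\min_J\bigl(\|(I-P_J)w\|^2+\|c^TP_J\|^2\bigr)\le\sum_i\bigl(t_i^{-1}+t_i|c^Tx_i|^2\bigr).$$

The infimum of the right side over the $t_i$ is $2\sum_i|c^Tx_i|$. The Cauchy–Schwarz inequality finishes the proof. □

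Identity (3.1) is the known formula for the expected projector of a determinantal point process; see, for example, [4].

For $f,g\in\mathbb C^m$ define the scalar polynomial

$$p(z)=p_{f,g}(z)=f^TM(z)g.$$

By (2.2) its degree is at most $k$, and its coefficient of $z^k$ is $f_1g_m/(h_1\cdots h_k)$.

**Theorem 3.2.** *Let $f$ and $g$ be unit vectors such that $f_1g_m\ne0$ and the zeros $z_1,\dots,z_k$ of $p$ are simple. Then*

$$|z_i|\le|f_1|^{-1}+|g_m|^{-1}, \tag{3.2}$$

*and there is a projector $P$ for which $E(P)$ has rank at most two and*

$$d_k\le\|E(P)\|_F\le2\Bigl(\sum_{i=1}^k\frac1{|p'(z_i)|}\Bigr)^{1/2}. \tag{3.3}$$

*Proof.* Define $w,c\in\mathbb C^k$ and the $k$ by $k$ matrix $G$ by

$$w=e_1/f_1,\qquad c^T=e_m^TH/g_m,\qquad G=[I_k,\,-g_{1:k}/g_m]\,H-wf_{2:m}^T .$$

Then $\|G\|\le|g_m|^{-1}+|f_1|^{-1}$, and

$$[e_1,H]=\begin{bmatrix}0&G\\0&0\end{bmatrix}+\begin{bmatrix}w\\0\end{bmatrix}f^T+g\,[0,c^T]. \tag{3.4}$$

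Let $\xi(z)$ consist of the last $k$ elements of $M(z)g$. Substituting (3.4) into $R(z_i)M(z_i)g=g$ and using $p(z_i)=0$ gives

$$\begin{bmatrix}(G-z_iI)\xi(z_i)\\0\end{bmatrix}+g\,c^T\xi(z_i)=g.$$

The last row shows that $c^T\xi(z_i)=1$. The other rows then show that $\xi(z_i)$ is an eigenvector of $G$ with eigenvalue $z_i$. This proves (3.2).

By (2.2), $\xi$ has degree $k-1$ and leading coefficient $g_me_1/(h_1\cdots h_k)$. Hence $z\xi(z)/p(z)\to w$ as $z\to\infty$. The residues $x_i=\xi(z_i)/p'(z_i)$ of $\xi/p$ therefore satisfy

$$\sum_ix_i=w,\qquad c^Tx_i=1/p'(z_i).$$

Take $P$ from Lemma 3.1. Its range is invariant under $G$, so the first term of (3.4) contributes nothing to $E(P)$. The other two terms contribute matrices of rank at most one, with norms at most $\|(I-P)w\|$ and $\|c^TP\|$. This gives (3.3). □

In control language, (3.4) applies a state feedback and an output injection. Neither has to be small. Its effect on $E(P)$ is small because the selected subspace almost contains $w$ and is almost annihilated by $c^T$. The $z_i$ are also the eigenvalues of a projection of the pencil $R(z)$ to order $k$. Such projections are used in [11] to compute eigenvalues of singular pencils.

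## 4. Hidden breakdown

It is possible for every shift to fail while all the $h_j$ are large. Let $k\ge2$ and $b=e_1$. Let $A$ be tridiagonal Toeplitz of order $k+1$, with subdiagonal $1/4$, diagonal $0$, and superdiagonal $3/4$. Then $v_j=e_j$ and $h_j=1/4$ for $1\le j\le k$.

For $i\ge2$ we have $M_{ij}=u_{j-i}$, where

$$u_{-1}=0,\qquad u_0=4,\qquad u_{j+1}=4zu_j-3u_{j-1}.$$

By induction $u_j^2-u_{j+1}u_{j-1}=16\cdot3^j$, whatever the value of $z$. Taking $j=k-2$ gives $2\|M(z)\|^2\ge16\cdot3^{k-2}$, and so

$$\mu_k\le1.1\cdot3^{-k/2}.$$

Thus $\min_jh_j$ admits no bound by a polynomial in $k$ times a fixed positive power of $\mu_k$. Theorem 5.3 will show that nevertheless $d_k\le85k\,3^{-k/4}$.

## 5. Backward error theorem

In view of (3.3), we want $f$ and $g$ for which $|p'(z_i)|$ is not much smaller than $\|M(z_i)\|=1/\tau_k(z_i)$ at every zero. The first lemma shows that this holds whenever the zeros stay simple and bounded under perturbation of $f$ and $g$. For later use we state it for any matrix polynomial.

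**Lemma 5.1.** *Let $M(z)$ be a square matrix polynomial of degree at most $k$, and write $p_{f,g}=f^TMg$. Fix $f$, $g$, and $\rho,Z>0$. Suppose that $p_{\tilde f,\tilde g}$ has degree $k$ and $k$ simple zeros, all in $|z|\le Z$, whenever $\|\tilde f-f\|\le\rho$ and $\|\tilde g-g\|\le\rho$. Then every zero $\zeta$ of $p_{f,g}$ satisfies*

$$\|M(\zeta)\|\le8Z\rho^{-2}\,|p_{f,g}'(\zeta)|.$$

*Proof.* First let $\tilde f,\tilde g$ be within $\rho/2$ of $f,g$, and let $\tilde\zeta$ be a zero of $p_{\tilde f,\tilde g}$. Take any unit vector $u$. Since the degree is constant and the zeros are simple, $\tilde\zeta$ continues analytically to a zero $\zeta(t)$ of $p_{\tilde f+tu,\tilde g}$ on the disk $|t|\le\rho/2$. We have $|\zeta(t)|\le Z$, so Cauchy's estimate gives $|\zeta'(0)|\le2Z/\rho$. Implicit differentiation gives

$$\zeta'(0)=-u^TM(\tilde\zeta)\tilde g\,/\,p'_{\tilde f,\tilde g}(\tilde\zeta).$$

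The same argument applies with $\tilde g$ varied. Therefore

$$\max\{\|M(\tilde\zeta)\tilde g\|,\ \|\tilde f^TM(\tilde\zeta)\|\}\le\frac{2Z}{\rho}\,|p'_{\tilde f,\tilde g}(\tilde\zeta)|. \tag{5.1}$$

Now fix the zero $\zeta$ and put $s=\|M(\zeta)\|$. Choose unit vectors $u,v$ with $M(\zeta)v=s\bar u$ and $u^TM(\zeta)=sv^*$. Let $\alpha_0=u^*f$ and $\gamma_0=v^*g$, and consider

$$\tilde f=f+(\alpha-\alpha_0)u,\qquad\tilde g=g+(\gamma-\gamma_0)v.$$

Direct calculation gives

$$p_{\tilde f,\tilde g}(\zeta)=s(\alpha\gamma-\alpha_0\gamma_0),\qquad\tilde f^TM(\zeta)v=s\alpha,\qquad u^TM(\zeta)\tilde g=s\gamma. \tag{5.2}$$

If $\max\{|\alpha_0|,|\gamma_0|\}\ge\rho/4$, the lemma follows from (5.1) and (5.2) at $(f,g)$.

Otherwise consider the set

$$\alpha\gamma=\alpha_0\gamma_0,\qquad|\alpha|\le\rho/4,\qquad|\gamma|\le\rho/4 .$$

If $\alpha_0\gamma_0\ne0$, this is an annulus parametrized by $\alpha$. If $\alpha_0\gamma_0=0$, it is a union of two disks, and we keep one that contains $(\alpha_0,\gamma_0)$. On this set $\tilde f,\tilde g$ are within $\rho/2$ of $f,g$, and $\zeta$ remains a zero, necessarily simple. So $p'_{\tilde f,\tilde g}(\zeta)$ is analytic and nonzero there.

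By the minimum modulus principle, there is a boundary point at which $|p'_{\tilde f,\tilde g}(\zeta)|\le|p'_{f,g}(\zeta)|$. At that point $\max\{|\alpha|,|\gamma|\}=\rho/4$. Then (5.1) and (5.2) give $s\rho/4\le(2Z/\rho)|p'_{f,g}(\zeta)|$. □

We will find such $f$ and $g$ by maximizing a discriminant. The principle that a maximum point of a homogeneous polynomial on the sphere is far from its zero set comes from work on plank problems; see [8]. We need the following simple version.

**Lemma 5.2.** *Let $Q\not\equiv0$ be a polynomial in complex vectors $u_1,\dots,u_l$, homogeneous in each, of total degree at most $D$, where $D\ge4$. Let $(u_1,\dots,u_l)$ maximize $|Q|$ over unit vectors. Then $Q(\tilde u_1,\dots,\tilde u_l)\ne0$ whenever $\|\tilde u_i-u_i\|\le(3D)^{-1/2}$ for all $i$.*

*Proof.* Each $\tilde u_i$ is a nonzero multiple of $u_i+t_0w_i$, where $w_i\perp u_i$, $\|w_i\|\le1$, and $t_0=(3D-1)^{-1/2}$. Put

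$$\phi(t)=Q(u_1+tw_1,\dots,u_l+tw_l)/Q(u_1,\dots,u_l).$$

Then $\phi(0)=1$, and by homogeneity and maximality $|\phi(t)|\le(1+|t|^2)^{D/2}$. This is at most $\sqrt e$ on $|t|=D^{-1/2}$. By Jensen's formula $\phi$ has no zero in $|t|<(eD)^{-1/2}$. Since $3D-1>eD$, we have $\phi(t_0)\ne0$. □

**Theorem 5.3.** *Let $\|A\|\le1$ and $\|b\|=1$, and let $k\ge1$ Arnoldi steps be performed in exact arithmetic without breakdown. There are a complex shift $z_*$ with $|z_*|\le8$ and a projector $P$ such that $E(P)$ has rank at most two and*

$$d_k\le\|E(P)\|_F\le80k\,\tau_k(z_*)^{1/2}. \tag{5.3}$$

*In particular,*

$$\mu_k\le d_k\le80k\sqrt{\mu_k}. \tag{5.4}$$

*Proof.* Let $\operatorname{disc}(f,g)$ be the discriminant of $p_{f,g}$ as a polynomial of degree $k$, taken to be 1 when $k=1$. It is homogeneous of degree $2k-2$ in each of $f$ and $g$. It is not identically zero. Indeed, $f=e_1+te_m$ and $g=e_m$ give $p=M_{1m}+t/h_k$, which has simple zeros for all but finitely many $t$.

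The polynomial

$$Q(f,g)=(f_1g_m)^{2k+2}\operatorname{disc}(f,g)$$

has degree $4k$ in each vector. Let the unit vectors $f,g$ maximize $|Q|$, and put $\rho=(24k)^{-1/2}$. By Lemma 5.2, $p_{\tilde f,\tilde g}$ has degree $k$ and simple zeros for all $\tilde f,\tilde g$ within $\rho$ of $f,g$.

We next bound these zeros. Let $\theta$ be the angle between the complex lines through $f$ and $e_1$, so that $\cos\theta=|f_1|$. We claim that $\tan\theta\le2$. If $\theta>0$, there is a unit vector $u\perp f$ whose first element is $\sin\theta$. The polynomial $\phi(t)=Q(f+tu,g)/Q(f,g)$ then has a zero of order at least $2k$ at a point of modulus $\cot\theta$. Also $\phi(0)=1$, and $|\phi|\le2^{2k}$ on $|t|=1$. If $\cot\theta<1$, Jensen's formula gives $1\le(2\cot\theta)^{2k}$. This proves the claim.

By the triangle inequality for angles, every $\tilde f$ within $\rho$ of $f$ satisfies

$$\frac{|\tilde f_1|}{\|\tilde f\|}\ge\cos\bigl(\arctan2+\arcsin24^{-1/2}\bigr)=\frac{\sqrt{23}-2}{\sqrt{120}}>\frac14 .$$

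In the same way $|\tilde g_m|/\|\tilde g\|>1/4$. By (3.2) all zeros of $p_{\tilde f,\tilde g}$ lie in $|z|\le8$.

Lemma 5.1 with $Z=8$ now gives

$$1/|p'(z_i)|\le1536\,k\,\tau_k(z_i)$$

at each zero of $p=p_{f,g}$. Let $z_*$ be a zero at which $\tau_k$ is largest. By (3.3), $\|E(P)\|_F^2\le6144\,k^2\tau_k(z_*)$, which proves (5.3). Together with (2.5) this gives (5.4). □

Since $\tau_k(z)\le\sqrt2\,\beta(x,z)$, the backward error statement follows.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, suppose that for each complex $z$ with $|z|\le8$ some $x\in\mathcal K_k$ has $\beta(x,z)\le\varepsilon$. Then there is one complex perturbation $[\Delta b,\Delta A]$, of rank at most two and Frobenius norm at most $100k\sqrt\varepsilon$, such that*

$$\varphi(A+\Delta A)(b+\Delta b)\in\mathcal K_k$$

*whenever the matrix function $\varphi(A+\Delta A)$ is defined. In particular, every nonsingular system $(A+\Delta A-zI)x=b+\Delta b$ has its solution in $\mathcal K_k$.* □

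The approximations in the hypothesis may come from GMRES or any other method, and from different steps for different shifts. They need not equal the solutions of the perturbed systems.

## 6. Shift choices and other pencils

We can now give the precise form of (1.3). At a small additional cost the shift can be taken in the field of values of $A$.

**Proposition 6.1.** *Under the assumptions of Theorem 5.3, let $\kappa_j(z)=\kappa([b,(A-zI)V_j])$. Then $\kappa_k(z)\ge1/d_k$ for every $z$, while*

$$\kappa_j(z_*)\le6\cdot10^4\,k^2/d_k^2,\qquad j=1,\dots,k.$$

*The point $\hat z$ of the field of values of $A$ nearest to $z_*$ satisfies the same upper bound multiplied by $\sqrt{k+1}$. If $A$ is Hermitian, $\hat z$ is real.*

*Proof.* We have $1\le\|R(z)\|$ for every $z$, and $\|R(z)\|\le\sqrt{82}$ for $|z|\le8$. Deleting columns does not increase $\kappa$. The first two bounds therefore follow from (2.5) and (5.3).

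By (2.2), the zeros of each $M_{ij}$ with $i\le j$ lie in the field of values. This set is convex, so each zero is at least as close to $\hat z$ as to $z_*$. Hence

$$\|M(\hat z)\|\le\|M(\hat z)\|_F\le\|M(z_*)\|_F\le\sqrt{k+1}\,\|M(z_*)\|.\qquad\square$$

The method does not depend on the Hessenberg structure. Let $L(z)=L_0-zL_1$ be any complex pencil of order $m=k+1\ge2$. Let $d(L)$ be the least value of $\|[\Delta_0,\Delta_1]\|_F$ for which $(L_0+\Delta_0)-z(L_1+\Delta_1)$ is singular for all $z$. The lower bound of [2] is

$$\mu(L)=\max_{|\zeta_1|^2+|\zeta_2|^2=1}\sigma_{\min}(\zeta_1L_0+\zeta_2L_1)\le d(L).$$

**Theorem 6.2.** *Every complex square pencil of order $m\ge2$ satisfies*

$$d(L)\le800\,m^{7/4}\bigl(\|[L_0,L_1]\|\,\mu(L)\bigr)^{1/2}.$$

*Proof.* Consider the binary form $q(\zeta)=f^T\operatorname{adj}(\zeta_1L_0+\zeta_2L_1)\,g$, of degree $k$ in $\zeta\in\mathbb C^2$. Put $Q(f,g,\zeta)=q(\zeta)\operatorname{disc}(q)$. This has total degree less than $5k$. Its coefficients are polynomials in the elements of $L_0$ and $L_1$, and they do not all vanish for $L=R$. Since $d(L)$ and $\mu(L)$ are continuous, we may assume $Q\not\equiv0$. Scale so that $\|[L_0,L_1]\|=1$, and write $\mu=\mu(L)\le1$.

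Let the unit vectors $f,g,\zeta$ maximize $|Q|$. A unitary recombination of $L_0$ and $L_1$ changes none of the quantities in the theorem, so we may take $\zeta=(0,1)^T$. Put $Z=\sqrt{15k}$ and $\rho=1/Z$. In this proof let $M(z)=\operatorname{adj}L(z)$ and $p=f^TMg$.

By Lemma 5.2, for all $\tilde f,\tilde g$ within $\rho$ of $f,g$, the polynomial $p_{\tilde f,\tilde g}$ has degree $k$ and simple zeros, all in $|z|<Z$. Write

$$\frac{\det L(z)}{p(z)}=\gamma_1z+\gamma_0+\sum_{i=1}^k\frac{\omega_i}{z-z_i},\qquad\frac{M(z)g}{p(z)}=x_\infty+\sum_{i=1}^k\frac{x_i}{z-z_i}. \tag{6.1}$$

We first bound the coefficients. For $|z|\le Z$,

$$|\det L(z)|=\sigma_{\min}(L(z))\|M(z)\|\le2Z\mu\|M(z)\|.$$

So Lemma 5.1 gives $|\omega_i|\le16Z^4\mu$.

For $|z|\ge Z$, none of the numbers $\tilde f^TM(z)\tilde g$ vanishes. Hence $\rho\|f^TM\|\le|p|$, and

$$\rho\|M\tilde g\|\le|f^TM\tilde g|\le|p|+\rho\|f^TM\|\le2|p|.$$

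The first of these inequalities, with $\tilde g=g$ and $z\to\infty$, gives $\|x_\infty\|\le Z$. Choosing $\tilde g$ with $\|M\tilde g\|\ge\rho\|M\|$ gives $\|M\|\le2Z^2|p|$. Thus $|\det L/p|\le4Z^3\mu$ on $|z|=Z$, and Cauchy's estimate gives $|\gamma_0|,|\gamma_1|\le4Z^3\mu$.

Next multiply the second identity in (6.1) by $f^T$ and by $L(z)$, and compare terms. With $w=\sum_ix_i$ this gives

$$f^Tx_\infty=1,\qquad f^Tx_i=0,\qquad L(z_i)x_i=\omega_ig,$$

$$L_1x_\infty=-\gamma_1g,\qquad L_0x_\infty=L_1w+\gamma_0g.$$

Similarly, $y^T=\lim_{z\to\infty}f^TM(z)/p(z)$ satisfies $y^Tg=1$ and $y^TL_1=-\gamma_1f^T$. So $c^T=y^TL_0$ satisfies $c^Tx_i=\omega_i$.

Apply Lemma 3.1 with $2Zc$ in place of $c$. We obtain a span $\mathcal S$ of some of the $x_i$, with projector $P$, such that

$$\|(I-P)w\|+2Z\|c^TP\|\le2(32kZ^5\mu)^{1/2}.$$

Let $\mathcal U=\mathcal S\oplus\operatorname{span}\{x_\infty\}$ and $\mathcal W=L_1\mathcal S$. Then $\dim\mathcal W<\dim\mathcal U$. Each $u\in\mathcal U$ has the form $s+(f^Tu)x_\infty$ with $s\in\mathcal S$ and $\|s\|\le2Z\|u\|$. Modulo $\mathcal W$,

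$$L_1u\equiv-\gamma_1(f^Tu)g,\qquad L_0u\equiv(c^Ts)g+\gamma_0(f^Tu)g+(f^Tu)L_1(I-P)w.$$

Extend these four maps, each of rank at most one, by zero on $\mathcal U^\perp$, and subtract them from $L_1$ and $L_0$. The resulting pencil maps $\mathcal U$ into $\mathcal W$, so it is singular. Therefore

$$d(L)\le8Z^3\mu+2(32kZ^5\mu)^{1/2}\le800\,k^{7/4}\sqrt\mu.\qquad\square$$

## 7. Sharpness of the exponent

One might suspect that the square root is an artifact of Lemma 3.1. To show that it is not, we add one diagonal element to the weighted cyclic shift of [15, section 4].

Fix an integer $N\ge2$, and let $k=2N^2+N+1$. For small $t>0$ put

$$a=t^{N-1},\qquad r=t^N,\qquad\delta=t^{N^2}=r^N,$$

$$h_1=h_2=\delta,\qquad h_3=\dots=h_{N+1}=1,\qquad h_{N+2}=\dots=h_k=r.$$

Let

$$A=[h_1e_2,\ h_2e_3,\ \dots,\ h_ke_{k+1},\ e_1]+a\,e_2e_2^T,\qquad b=e_1. \tag{7.1}$$

For small $t$ we have $\|A\|=1$. The Arnoldi vectors are $v_j=e_j$, and the subdiagonal elements are the given $h_j$.

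**Theorem 7.1.** *For the data (7.1) and all sufficiently small $t$, there are positive constants $c_N,C_N$, depending only on $N$, such that*

$$\mu(R)\le\mu_k\le C_N\,t^{2N^2-N+1},\qquad d_k\ge d(R)\ge c_N\,t^{N^2+N}.$$

*Consequently, for each $\theta>1/2$ there is a fixed $k$ for which $d_k/\mu_k^\theta$ and $d(R)/\mu(R)^\theta$ are unbounded.*

*Proof.* The inequalities $\mu(R)\le\mu_k$ and $d(R)\le d_k$ follow from the definitions and (2.4). All implied constants below depend only on $N$.

By (2.2),

$$M_{23}=(z-a)/\delta^2,\qquad M_{N+3,k+1}=z^{2N^2-1}/r^{2N^2}.$$

If $|z-a|\ge a/2$, the first element gives $\tau_k(z)\le2\delta^2/a=2t^{2N^2-N+1}$. Otherwise $|z|\ge a/2$, and the second gives $\tau_k(z)=O(t^{2N^2+N-1})$. This proves the bound on $\mu_k$.

Now let $\Delta(z)=\Delta_0-z\Delta_1$, with $\|[\Delta_0,\Delta_1]\|_F=\varepsilon$, make $R(z)+\Delta(z)$ singular for all $z$. We may assume that $\varepsilon$ is at most a sufficiently small constant times $\delta$, since otherwise the claimed lower bound already holds.

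Put $x=e_2+ze_1$, and define $y$ by

$$y_1=y_2=0,\qquad y_3=1,\qquad y_{j+1}=zy_j/h_j\quad(3\le j\le k).$$

Thus $y_3,\dots,y_{N+2}$ are $1,z,\dots,z^{N-1}$, and the later elements are $z^{N-1}(z/r)^i$, $i\ge1$. Let $X$ be the identity matrix with its second column replaced by $x$. Let $Y$ be the identity matrix with its third row replaced by $y^T$. Then

$$YR(z)X=\operatorname{diag}(1,B,T),\qquad B=\begin{bmatrix}\delta&a-z\\0&\delta\end{bmatrix},$$

where $T$ is upper bidiagonal with diagonal elements at least $r$ and superdiagonal elements $-z$.

On the circle $|z|=r/2$ we have $\|T^{-1}\|\le2/r$ and $\|X\|,\|Y\|=O(1)$. Hence $F=Y\Delta X$ is $O(\varepsilon)$. The Schur complement of $Y(R+\Delta)X$ on rows and columns 2 and 3 exists and equals

$$B+F_{2:3}+O(\varepsilon^2/r).$$

It is singular, so its lower left element is the product of its diagonal elements divided by its upper right element. Since $\varepsilon\ll\delta\le r\le a$, this gives

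$$y^T\Delta(z)x=F_{32}=\frac{\delta^2}{a-z}+O(\delta\varepsilon/r)\qquad\text{on }|z|=r/2 .$$

Compare the coefficients of $z^{N-1}$. On the left the coefficient is a signed sum of at most four elements of $\Delta_0$ and $\Delta_1$, so it is $O(\varepsilon)$. The first term on the right contributes $\delta^2/a^N$. By Cauchy's estimate the remainder contributes $O(\delta\varepsilon/r^N)=O(\varepsilon)$. Hence $t^{N^2+N}=\delta^2/a^N=O(\varepsilon)$.

The last assertion follows because $(N^2+N)/(2N^2-N+1)\to1/2$ as $N\to\infty$. □

The case $N=2$ already rules out a linear bound $d_k\le C\mu_k$ at $k=11$. Since $\kappa_k(z)\ge1/\mu_k$ for every $z$, the theorem also shows that the power $d_k^{-2}$ in Proposition 6.1 cannot be improved.

## 8. Conclusion

Ill conditioning of $[b,AV_k]$ means that one linear system has been solved in $\mathcal K_k$ with a small backward error. We have shown what it means when no complex shift removes the ill conditioning: after a small perturbation of the data, $b$ lies in an invariant subspace inside $\mathcal K_k$. The subdiagonal of the Hessenberg matrix need not reveal this. Passing from a separate perturbation for each shift to one common perturbation costs at most a square root and a factor $O(k)$, and the square root is unavoidable. The same exponent governs the distance to singularity of general square pencils.

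We do not know whether the factor $k$ in (5.4) is needed, or whether the exponent improves for Hermitian $A$. We have also not proved a finite precision counterpart of Proposition 6.1. Such a result would have to allow for the fact that runs with different shifts compute different subspaces.
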